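# How Easy Is Regular Constraint Satisfaction Over Two Variables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint on two variables over a domain of size $d$ is *$r$-regular* if every value of either variable is compatible with exactly $r$ values of the other. A random assignment satisfies such a constraint with probability $r/d$, and Engebretsen and Guruswami proved that semidefinite programming does slightly better. We determine how much better, for large $d$.

For $r=d-1$, the problem known as Max Co-BIJ($d$), we give a randomized polynomial time algorithm with performance ratio
$$1-\frac1d+(C-o(1))\frac{\ln^2 d}{d^3},$$
where $C\approx 45.18$ is an explicit constant. We prove that, under the Unique Games Conjecture, this constant is optimal. The earlier guarantee of Håstad exceeds $1-1/d$ by $\Omega(1/(d^3\log d))$. For every $1\le r\le d-1$ we exceed $r/d$ by an amount of order $(d-r)\ln^2d/(d^2(r+\ln d))$, and under the same conjecture this is optimal up to an absolute constant factor.

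## 1 Introduction

The simplest way to approximate a constraint satisfaction problem (CSP) is to assign its variables at random. For Boolean constraints on two variables, the algorithm of Goemans and Williamson [8] does better. Engebretsen and Guruswami [5] asked whether the same holds over every finite domain. As their main technical result, they proved that it does for constraints of the form $x'\ne\pi(x)$, where $\pi$ is a permutation, and hence for all regular constraints. Håstad [9] later answered the question affirmatively for all constraints on two variables.

This leaves the quantitative question of how far one can get beyond the random assignment. Under Khot's Unique Games Conjecture [10], Raghavendra [18] showed that the answer is the integrality gap of a semidefinite program, but his theorem does not evaluate that gap. In this paper we evaluate it asymptotically for the problems of [5].

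**Definition 1.** *A randomized polynomial time algorithm has* performance ratio $\alpha$ *if the expected value of its output is at least $\alpha$ times the optimum on every instance. Its* advantage *is $\alpha$ minus the probability that a uniformly random assignment satisfies a constraint.*

Our hardness results assume the Unique Games Conjecture (UGC). A proof of the conjecture was announced in 2026 [17]. We keep it as an explicit hypothesis, and our algorithms do not depend on it.

### 1.1 Formal definitions of some CSPs

Let $[d]=\{0,\dots,d-1\}$. A constraint is a relation $R\subseteq[d]^2$ applied to two distinct variables. We identify $R$ with its $0/1$ matrix and write $R^c$ for its complement. The constraint is *$r$-regular* if all row and column sums equal $r$.

An instance of the *$r$-regular 2-CSP* is a collection of $r$-regular constraints with non-negative weights summing to one. The value of an assignment is the weight of the constraints that it satisfies. Max Co-BIJ($d$) is the case $r=d-1$, and the case $r=1$ consists of the unique games.

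We write $L=\ln d$, $\tau=r/d$ and $\ell(t)=-\ln(1-t)$. Running times are for fixed $d$, and asymptotic notation refers to $d\to\infty$.

### 1.2 Our results

**Preliminaries:** Our bounds are expressed in terms of
$$\gamma=\min_{0<z<1}\frac{z}{(1-z)\,\ell(z^2)}\qquad\text{and}\qquad \Delta(d,r)=\frac{(d-r)\,L^2}{d^2\,(r+L)}.\tag{1}$$
The quotient defining $\gamma$ is at least $1$ and tends to infinity at both endpoints. Let $z_*$ be a minimizer and put $s_*=\ell(z_*^2)$. Numerically, $z_*\approx0.6055$, $\gamma\approx3.3607$ and $C=4\gamma^2\approx45.18$.

**Algorithms:** For Max Co-BIJ($d$) we obtain advantage $(4\gamma^2-o(1))L^2/d^3$ (Theorem 1). For large $d$ and every $r$ we obtain advantage $\Omega(\Delta(d,r))$ (Theorem 2).

The corresponding advantages in [5] are $0.07/d^4$ and $\Omega(d^{-4})$. The best later bound that we know for general $r$ is Håstad's [9], which gives $\Omega((d-r)/(d^3\log d))$ for $r$-regular constraints. We improve on it by a factor of order $d\log^3d/(r+\log d)$. This is $\log^3 d$ for Max Co-BIJ($d$), and it is polynomial in $d$ when $r\le d^{1-\Omega(1)}$. Kindler, Kolla and Trevisan [13] achieve ratio $\Omega(\log d/d)$ for every 2-CSP. Thus the order of magnitude in Theorem 2 was already known when $r$ is below a small multiple of $\log d$.

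We follow Andersson [2] and the papers [5, 9] in perturbing the uniform distribution on each variable's values. That Gaussian tails yield a factor $\log d$ is familiar from [4, 7, 13]. Our main new ingredient is a transformation of the semidefinite solution, given by a power series in the spirit of Krivine [14]. Under it, the second-order term of a pair of values cancels almost exactly whenever the relaxation gives that pair no weight.

**Inapproximability results:** Under the UGC, both bounds are tight for large $d$ (Theorem 3). It is **NP**-hard to achieve advantage $(4\gamma^2+o(1))L^2/d^3$ for Max Co-BIJ($d$). For every $r$, it is **NP**-hard to achieve advantage $c_1\Delta(d,r)$, where $c_1$ is an absolute constant.

The best earlier hardness that we know for Max Co-BIJ($d$) is inherited from its special case Max $d$-Cut. There, Frieze and Jerrum [7] achieve advantage $(2-o(1))L/d^2$, which is asymptotically optimal under the UGC [11, 15]. Our bound is smaller by a factor of order $d/\log d$.

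**Conclusions:** Under the UGC, the optimal performance ratio is
$$1-\frac1d+(4\gamma^2+o(1))\frac{\ln^2d}{d^3}\quad\text{for Max Co-BIJ}(d),\qquad \frac rd+\Theta(\Delta(d,r))\quad\text{for the $r$-regular 2-CSP}.$$
In particular, allowing arbitrary permutations makes Max $d$-Cut strictly harder to approximate when $d$ is large.

**Organization:** Section 2 relates different values of $r$, and Section 3 gives the algorithms. Section 4 develops the tools for the hardness results, which are proved in Section 5. Section 6 lists what remains open. Two analytic lemmas are deferred to Appendix A.

## 2 Changing the degree of a constraint

Call $W\in[0,1]^{d\times d}$ a *fractional $r$-regular constraint* if all its row and column sums equal $r$.

**Lemma 1.** *Every fractional $r$-regular constraint is a convex combination of $r$-regular constraints.*

*Proof.* The incidence matrix of a bipartite graph is totally unimodular, so the polytope of such matrices has integral vertices. ∎

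**Lemma 2.** *Suppose that it is **NP**-hard to distinguish $r_0$-regular instances with optimum at least $c$ from those with optimum at most $s$. Then the same holds for $r$-regular instances, with $(c,s)$ replaced by*

1. *$(cr/r_0,\ sr/r_0)$ if $r<r_0$;*
2. *$(1-\lambda(1-c),\ 1-\lambda(1-s))$, where $\lambda=(d-r)/(d-r_0)$, if $r>r_0$.*

*Proof.* Replace each matrix $R$ by $(r/r_0)R$ in the first case and by $1-\lambda(1-R)$ in the second. Then apply Lemma 1. The value of every assignment changes by the stated affine map. ∎

## 3 Approximation algorithm for Max Co-BIJ($d$)

We use the standard relaxation in Fig. 1. It is a relaxation because, given an assignment, we may set $u_{x,a}=u_0$ if $x$ has value $a$ and $u_{x,a}=0$ otherwise. We ignore numerical precision, which affects the value by an arbitrarily small amount.

> Maximize $\displaystyle\sum_{(x,x',R)}w_{x,x',R}\sum_{(a,b)\in R}\langle u_{x,a},u_{x',b}\rangle$ subject to
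>
> - $|u_0|=1$ and $\sum_a u_{x,a}=u_0$ for every variable $x$;
> - $\langle u_{x,a},u_{x,b}\rangle=0$ for every $x$ and all $a\ne b$;
> - $\langle u_{x,a},u_{x',b}\rangle\ge0$ for all $a,b$ whenever $x$ and $x'$ share a constraint.

**Figure 1.** The semidefinite relaxation. The constraint $(x,x',R)$ has weight $w_{x,x',R}$.

Put $p_{x,a}=|u_{x,a}|^2=\langle u_{x,a},u_0\rangle$. For a fixed constraint $(x,x',R)$, the numbers $\mu_{ab}=\langle u_{x,a},u_{x',b}\rangle$ form a probability distribution on $[d]^2$ with marginals $p_x$ and $p_{x'}$. To prove performance ratio $\alpha$, it suffices to satisfy each constraint with probability at least $\alpha\mu(R)$.

Fix a constant $0<\beta\le1/10$. Throughout this section $d$ is sufficiently large in terms of $\beta$. Put $\eta=1/(1+3\beta)$.

**Definition 2.** *Random variables $H_{x,a}$ are* admissible scores *if, for every $x$, the variables $H_{x,0},\dots,H_{x,d-1}$ are independent, lie in $[-1-\beta,\,d^{1-\beta/2}]$, and satisfy $\sum_a\mathrm E\,H_{x,a}\le\beta d$.*

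> 1. Solve the program in Fig. 1.
> 2. Sample admissible scores $H_{x,a}$, and let $\bar H_x=\frac1d\sum_aH_{x,a}$.
> 3. If $\bar H_x\le2\beta$, set $q_{x,a}=(1+\eta(H_{x,a}-\bar H_x))/d$ for all $a$. Otherwise set $q_{x,a}=1/d$ for all $a$.
> 4. Independently for each $x$, give $x$ the value $a$ with probability $q_{x,a}$.

**Figure 2.** The rounding scheme, parameterized by the distribution of the scores.

For a fixed constraint, let $D_{ab}=\mathrm E[H_{x,a}H_{x',b}]$, and let $D(T)=\sum_{(a,b)\in T}D_{ab}$ for $T\subseteq[d]^2$.

**Lemma 3.** *The scheme in Fig. 2 is well defined. It satisfies an $r$-regular constraint $R$ with probability at least*
$$\tau+\frac{\eta^2}{d^2}\Big((1-\tau)D(R)-\tau D(R^c)\Big)-d^{-5}.$$

*Proof.* Let $\tilde q_{x,a}=(1+\eta(H_{x,a}-\bar H_x))/d$. These numbers sum to one over $a$, have absolute value at most $2$, and are non-negative when $\bar H_x\le2\beta$. Since $R$ is regular, the linear terms cancel, and
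$$\sum_{(a,b)\in R}\tilde q_{x,a}\tilde q_{x',b}=\tau+\frac{\eta^2}{d^2}\Big(\sum_{(a,b)\in R}H_{x,a}H_{x',b}-\tau\sum_{a,b}H_{x,a}H_{x',b}\Big).$$
The variables $(H_{x,a}+2)/(2d^{1-\beta/2})$ are independent over $a$ and lie in $[0,1]$. Their sum has mean at most $(1+\beta/2)d^{\beta/2}$, and it exceeds $(1+\beta)d^{\beta/2}$ if $\bar H_x>2\beta$. By the Chernoff bound, this happens with probability $\exp(-\Omega(\beta^2d^{\beta/2}))\le d^{-10}$. Replacing $\tilde q$ by $q$ therefore changes the expectation by at most $2d^{-10}(1+4d^2)\le d^{-5}$. ∎

Our scores are truncated exponentials of Gaussians. Given $\theta>0$ with $L/4\le\theta^2\le(2-6\beta)L$, define
$$\psi(t)=c_\psi+\exp\big(\theta\min\{t,(1+\beta)\theta\}-\theta^2/2\big).$$
Here $c_\psi\in[0,1]$ is chosen so that $\psi$ has mean one under the standard Gaussian distribution. Then
$$0\le\psi\le K:=1+e^{(1/2+\beta)\theta^2}\le1+d^{1-\beta}.$$
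Let $\Psi(\rho)$ be the covariance of $\psi(g)$ and $\psi(g')$ for standard Gaussians $g,g'$ with correlation $\rho$. Put $\zeta=2e^{-\beta^2\theta^2/8}=d^{-\Omega(\beta^2)}$. The function $\Psi$ is continuous with $\Psi(0)=0$, and Lemma 10 shows that
$$0\le\Psi'(\rho)\le K\theta^2\qquad(-1<\rho<1),\tag{2}$$
$$(1-\zeta)\theta^2e^{\theta^2\rho}\le\Psi'(\rho)\le\theta^2e^{\theta^2\rho}\qquad(-1<\rho\le\beta/2),\tag{3}$$
$$\Psi(\rho)\ge(1-\zeta)\theta^2\rho\qquad(0\le\rho\le1).\tag{4}$$

The scores for Max Co-BIJ($d$) are given in Fig. 3. They are designed so that $D_{ab}$ is essentially zero when $\mu_{ab}=0$, while the sum of all the $D_{ab}$ is large.

> Let $\theta^2=(2-6\beta)L$.
>
> 1. For every pair $(x,a)$, suppressing indices, put
> $$s=\theta^2p,\qquad z=\min\Big\{\sqrt{1-e^{-s}},\ \frac{L^2s}{1+L^2s}\Big\},\qquad \delta=\frac z{1-z},\qquad y=1+\delta.$$
> 2. Sample jointly Gaussian standard variables $g_{x,a}$, independent over $a$ for each $x$, such that for $x\ne x'$
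> $$\mathrm E[g_{x,a}g_{x',b}]=\frac{\ell(z_{x,a}z_{x',b})}{\theta^2}\Big(\frac{\langle u_{x,a},u_{x',b}\rangle}{p_{x,a}p_{x',b}}-1\Big).$$
> This correlation is taken to be zero if $p_{x,a}p_{x',b}=0$.
> 3. Let $H_{x,a}=\sqrt{1-\zeta}\,\delta_{x,a}+y_{x,a}(\psi(g_{x,a})-1)$.

**Figure 3.** The scores used for $r\ge d/2$.

By the definition of $z$ and since $\gamma\ge1$, every pair $(x,a)$ satisfies
$$\ell(z^2)\le s\le\delta\le L^2s\le2L^3p.\tag{5}$$

**Lemma 4.** *The Gaussians in Fig. 3 exist, and the scores are admissible.*

*Proof.* Indices with $p_{x,a}=0$ receive independent Gaussians, so consider the others. The matrix $A$ with entries $\ell(z_{x,a}z_{x',b})=\sum_{n\ge1}z_{x,a}^nz_{x',b}^n/n$ is positive semidefinite. So is the Gram matrix of the vectors $u_{x,a}/p_{x,a}-u_0$, whose entries are $\langle u_{x,a},u_{x',b}\rangle/(p_{x,a}p_{x',b})-1$.

Take the entrywise product of these two matrices, add the blocks of $A$ with $x=x'$, and divide by $\theta^2$. The result is positive semidefinite and has the required entries for $x\ne x'$. Its blocks with $x=x'$ are diagonal, with entries $\ell(z^2)/(\theta^2p)\le1$. Increasing these entries to one gives the covariance matrix.

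For admissibility, (5) gives
$$H\ge-1-\zeta\delta\ge-1-\beta,\qquad H\le yK\le d^{1-\beta/2},\qquad \sum_a\mathrm E\,H_{x,a}\le2L^3\le\beta d.\qquad∎$$

**Lemma 5.** *For the scores in Fig. 3 and any constraint, $D_{ab}\le d\,\mu_{ab}$ for all $a,b$, and $D([d]^2)\ge(1-o(1))\gamma^2\theta^4$.*

*Proof.* Fix $a$ and $b$. Use unprimed letters for the quantities of $(x,a)$ and primed letters for those of $(x',b)$. We prove the upper bound together with
$$D_{ab}\ge(1-\zeta)\gamma^2\theta^4\big((1+\omega)\mu_{ab}-\omega pp'\big)-\zeta\delta\delta',\tag{6}$$
where $\omega>0$ is the absolute constant from Lemma 11. Both $\mu_{ab}$ and $pp'$ sum to one over $(a,b)$, and the terms $\zeta\delta\delta'$ sum to at most $4\zeta L^6=o(1)$. So (6) implies the second claim.

If $pp'=0$, then $D_{ab}=\mu_{ab}=\delta\delta'=0$ and there is nothing to prove. Otherwise put
$$Z=zz',\quad\lambda=\ell(Z),\quad\xi=\frac{\mu_{ab}}{pp'},\quad\rho=\frac{\lambda(\xi-1)}{\theta^2},\quad\rho_0=-\frac{\lambda}{\theta^2}.$$
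Note that $\rho\ge\rho_0\ge-1$ by (5), and that $yy'Z=\delta\delta'$. We have
$$D_{ab}=(1-\zeta)\delta\delta'+yy'\Psi(\rho)=D^0+D^1,$$
where
$$D^0=(1-\zeta)\delta\delta'+yy'\Psi(\rho_0),\qquad D^1=yy'\int_{\rho_0}^{\rho}\Psi'.$$
Integrating (3) over $[\rho_0,0]$ gives $(1-\zeta)Z\le-\Psi(\rho_0)\le Z$. Therefore
$$-\zeta\delta\delta'\le D^0\le0.$$

For the upper bound, $\lambda\le Z/(1-Z)\le Zy$. By (2) and (5),
$$D^1\le Kyy'\lambda\xi\le Ky\,\delta\delta'\xi=O(KL^9)\,\mu_{ab}\le d\,\mu_{ab}.$$

We turn to (6). If $\rho>\beta/2$, then (2) and (3) give $D^1\ge(1-\zeta)(e^{\beta\theta^2/2}-1)$. This exceeds $(1+\omega)\gamma^2\theta^4$, and (6) follows. If $\rho\le\beta/2$, then (3) gives
$$D^1\ge(1-\zeta)\,yy'(1-Z)(e^{\lambda\xi}-1).$$
As $ss'=\theta^4pp'$, it remains to show that
$$yy'(1-Z)(e^{\lambda\xi}-1)\ge\gamma^2ss'\big((1+\omega)\xi-\omega\big).\tag{7}$$

Suppose first that the minima defining $z$ and $z'$ are both attained by the first term. Then $s=\ell(z^2)$ and $s'=\ell(z'^2)$. In this case (7) follows from Lemma 11 and the tangent inequality $\xi^{1+\omega}\ge(1+\omega)\xi-\omega$.

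Otherwise we may assume that $\delta'=L^2s'$. We have $e^{\lambda\xi}-1\ge Z\xi$ and $1-Z\ge1-z$. Also $z\ge s/(1+s)\ge s/(1+2L)$ by (5). Hence the left side of (7) is at least
$$\delta\delta'(1-z)\xi=z\delta'\xi\ge\frac{L^2}{1+2L}\,ss'\xi\ge(1+\omega)\gamma^2ss'\xi.\qquad∎$$

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $d$, Max Co-BIJ($d$) has a randomized polynomial time algorithm with performance ratio*
$$1-\frac1d+(4\gamma^2-\varepsilon)\frac{\ln^2d}{d^3}.$$
*More generally, for every $r$ with $d/2\le r\le d-1$, the $r$-regular 2-CSP has such an algorithm with ratio $\alpha=r/d+(4\gamma^2-\varepsilon)(d-r)\ln^2d/d^3$.*

*Proof.* We may assume $\varepsilon<1$. Choose $\beta$ so small that $\eta^2(2-6\beta)^2\gamma^2\ge4\gamma^2-\varepsilon/2$, and run Fig. 2 with the scores of Fig. 3. Observe that
$$(1-\tau)D(R)-\tau D(R^c)=(1-\tau)D([d]^2)-D(R^c).$$
By Lemmas 3–5, a constraint is satisfied with probability at least
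$$\tau+(1-\tau)(1-o(1))\frac{\eta^2\gamma^2\theta^4}{d^2}-\frac{\mu(R^c)}d-d^{-5}\ \ge\ \alpha-\frac{\mu(R^c)}d.$$
Since $\alpha\ge1/d$, this is at least $\alpha\mu(R)$. ∎

### 3.1 An approximation algorithm for regular 2-CSPs

For smaller $r$, a different choice of scores does better. As in [13], it weights a value according to the length of its vector.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $d$ and all $1\le r\le d-1$, the $r$-regular 2-CSP has a randomized polynomial time algorithm with performance ratio $r/d+c_0\Delta(d,r)$.*

*Proof.* For $r\ge d/2$ we have $\Delta(d,r)\le2(d-r)L^2/d^3$, so Theorem 1 applies. Let $r<d/2$, and take
$$\beta=\frac1{10},\qquad\theta^2=\frac L4,\qquad B=\frac d{10}\min\Big\{1,\frac Lr\Big\},\qquad y_{x,a}=\max\{1,\sqrt{Bp_{x,a}}\}.$$
Then $K=1+d^{0.15}$.

The vectors $\sqrt B\,u_{x,a}/y_{x,a}$ have length at most one and are orthogonal for fixed $x$. Increase the diagonal of their Gram matrix to one, and sample Gaussians $g_{x,a}$ with this covariance. Let $H_{x,a}=y_{x,a}\psi(g_{x,a})-1$. Since $\sqrt t-1\le t/4$, we have $\sum_a(y_{x,a}-1)\le B/4$. Moreover $-1\le H_{x,a}\le\sqrt d\,K$, so the scores are admissible.

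With primes as before,
$$D_{ab}=(y-1)(y'-1)+yy'\,\Psi\big(B\mu_{ab}/(yy')\big).$$
By (2) and (4), the second term lies between $LB\mu_{ab}/8$ and $KLB\mu_{ab}/4$. The first term is non-negative and sums to at most $B^2/16$. By Lemma 3, the constraint is satisfied with probability at least
$$\tau+\frac{\eta^2}{d^2}\Big(\frac{LB}{16}\mu(R)-\frac{\tau B^2}{16}-\frac{\tau KLB}4\big(1-\mu(R)\big)\Big)-d^{-5}.$$
This expression is affine in $\mu(R)$. At $\mu(R)=0$ it is non-negative, because $B\le d/10$, $KL=o(d)$ and $\tau\ge1/d$. At $\mu(R)=1$, the bound $\tau B\le L/10$ shows that it is at least
$$\alpha=\tau+\frac{LB}{40d^2}\ge\tau+\frac{\Delta(d,r)}{400}.$$
It is therefore at least $\alpha\mu(R)$ throughout $[0,1]$. ∎

## 4 Gaussian tests and inapproximability: Background

### 4.1 From tests to hardness

For constraints on two variables, Fig. 1 is the basic semidefinite relaxation of Raghavendra. We use his theorem in the following form.

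**Theorem (Raghavendra [18]).** *Assume the UGC, and fix $d$ and a family of constraints over $[d]$. Suppose that some instance has relaxation value at least $c$ and optimum at most $s$. Then, for every $\varepsilon>0$, it is **NP**-hard to distinguish instances with optimum at least $c-\varepsilon$ from instances with optimum at most $s+\varepsilon$.*

We build gap instances in Gaussian space. This is a standard method going back to Feige and Schechtman [6]; see also [12]. We include the details for completeness.

Let $2\le k\le d$ and $V=\{v\in\mathbb R^k:\sum_av_a=0\}$. Let $M$ be an operator on $V$ with $\|M\|\le1$. Standard Gaussian vectors $g,g'\in V^n$ are *$M$-correlated* if the pairs $(g_i,g'_i)$ are independent and jointly Gaussian, with
$$\mathrm E\,\langle g_i,v\rangle\langle g'_i,v'\rangle=\langle v,Mv'\rangle\qquad(v,v'\in V).$$
We write $\mathrm E_M$ for expectation over such a pair. If $\mu$ is a distribution on $[k]^2$ with uniform marginals, let $M_\mu$ be the restriction to $V$ of the doubly stochastic matrix $k\mu$.

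**Definition 3.** *An $r$-regular* test *is a finitely supported distribution over pairs $(W,\mu)$. Here $W$ is a fractional $r$-regular constraint, $\mu$ is a distribution on $[k]^2$ with uniform marginals, and $W=1$ on the support of $\mu$. The* soundness *of the test is the supremum of*
$$\mathrm E_{(W,\mu)}\,\mathrm E_{M_\mu}\sum_{a,b}W(a,b)f_a(g)f_b(g')$$
*over all $n$ and all measurable $f_0,\dots,f_{d-1}\colon V^n\to[0,1]$ with $\sum_af_a=1$.*

**Lemma 6.** *Assume the UGC. If there is an $r$-regular test with soundness at most $\sigma$, then for every $\varepsilon>0$ it is **NP**-hard to distinguish $r$-regular instances with optimum at least $1-\varepsilon$ from those with optimum at most $\sigma+\varepsilon$.*

*Proof.* By Lemma 1 we may assume that every $W$ is a $0/1$ matrix. For $g\in V^n$, define $G_g\colon V\to\mathbb R^n$ by $G_gv=n^{-1/2}(\langle g_i,v\rangle)_i$. Let $U_g=G_g(G_g^TG_g)^{-1/2}$. For $n\ge k$ this is an isometry, defined and continuous off a closed null set. By the law of large numbers, $U_g^TU_{g'}\to M$ in probability for $M$-correlated pairs as $n\to\infty$.

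Fix $\varepsilon'>0$ and a large $n$. Partition $V^n$ into finitely many cells, so that all but a set of small Gaussian measure is covered by cells of small diameter. Create $N$ variables for each cell. Give each such variable $x$ the isometry $U_x=U_g$ of a representative point $g$ of the cell.

To generate a constraint, draw $(W,\mu)$ and an $M_\mu$-correlated pair. Then apply $W$ to independently chosen random variables $x,x'$ of the two cells. Given an assignment, let $f_a(g)$ be the fraction of the variables in the cell of $g$ that have value $a$. This shows that the optimum is at most $\sigma$.

For large $n$ and $N$ and a fine enough partition, all but an $\varepsilon'$ fraction of the constraints satisfy $x\ne x'$ and $\|U_x^TU_{x'}-M_\mu\|\le\varepsilon'/k$. Delete the others and renormalize. The optimum is now at most $\sigma/(1-\varepsilon')$.

Let $e_a$ be the projection of the $a$th basis vector onto $V$. Let $u_0$ be a unit vector orthogonal to $\mathbb R^n$, and let $U'_x$ be an isometry from $V$ into a new orthogonal space private to $x$. Set $u_{x,a}=0$ for $a\ge k$, and
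$$u_{x,a}=\frac{u_0}k+\frac{\sqrt{1-\varepsilon'}\,U_xe_a+\sqrt{\varepsilon'}\,U'_xe_a}{\sqrt k}\qquad(a<k).$$
For each $x$ these vectors are orthogonal and sum to $u_0$. Since $\langle e_a,M_\mu e_b\rangle=k\mu(a,b)-1/k$, every remaining constraint satisfies
$$\langle u_{x,a},u_{x',b}\rangle\ge k^{-2}+(1-\varepsilon')\big(\mu(a,b)-k^{-2}\big)-\varepsilon'k^{-2}=(1-\varepsilon')\mu(a,b)$$
for $a,b<k$. So the solution is feasible and has value at least $1-\varepsilon'$. Now apply Raghavendra's theorem. ∎

### 4.2 Perturbing the correlation

The next lemma compares two correlation operators. When one of them is zero, it is a form of Gaussian hypercontractivity [16] and of its reverse [3]. We also need it when both are large but close to each other.

**Lemma 7.** *Let $f,h\colon V^n\to[0,1]$ and $P(M)=\mathrm E_M[f(g)h(g')]$. If $\|M\|,\|M'\|\le c<1$, then*
$$P(M')\ge P(M)^{\exp(\|M-M'\|/(1-c))}.$$

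*Proof.* The claim is trivial if $f$ or $h$ vanishes almost everywhere, or if both equal one almost everywhere. Otherwise $0<P<1$.

Let $e$ be a standard Gaussian vector and put $\tilde f(v)=\mathrm E f(v+\sqrt{1-c}\,e)$. Define $\tilde h$ in the same way. Fix $v$, a unit vector $w$ and $\lambda>0$, and abbreviate $f=f(v+\sqrt{1-c}\,e)$. Jensen's inequality gives
$$\exp\big(\lambda\,\mathrm E[f\langle e,w\rangle]/\tilde f\big)\le\mathrm E[fe^{\lambda\langle e,w\rangle}]/\tilde f\le e^{\lambda^2/2}/\tilde f.$$
Since $\nabla\tilde f=\mathrm E[fe]/\sqrt{1-c}$, optimizing over $\lambda$ yields
$$|\nabla\tilde f|\le\tilde f\sqrt{2\ln(1/\tilde f)/(1-c)},$$
and likewise for $\tilde h$.

Let $M_t=(1-t)M+tM'$ and $P_t=P(M_t)$. Then $P_t=\mathrm E[\tilde f(v)\tilde h(v')]$, where $v$ and $v'$ each have covariance $cI$ and their cross-covariance is $M_t^{\oplus n}$. Gaussian integration by parts gives
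$$\frac{dP_t}{dt}=\mathrm E\big\langle\nabla\tilde f(v),(M'-M)^{\oplus n}\nabla\tilde h(v')\big\rangle.$$
By the arithmetic-geometric mean inequality and the concavity of $q\ln(1/q)$,
$$\Big|\frac{dP_t}{dt}\Big|\le\frac{\|M-M'\|}{1-c}\,\mathrm E\Big[\tilde f\tilde h\ln\frac1{\tilde f\tilde h}\Big]\le\frac{\|M-M'\|}{1-c}\,P_t\ln\frac1{P_t}.$$
Thus $\ln\ln(1/P_t)$ changes by at most $\|M-M'\|/(1-c)$ on $[0,1]$. ∎

## 5 Inapproximability results for regular 2-CSPs

We call a problem **NP**-hard to approximate within $\alpha$ if, for some $c$ and some $s<\alpha c$, it is **NP**-hard to distinguish optimum at least $c$ from optimum at most $s$.

**Theorem 3 (Main hardness result).** *Assume the UGC.*

1. *For every $\varepsilon>0$ and all sufficiently large $d$, Max Co-BIJ($d$) is **NP**-hard to approximate within $1-1/d+(4\gamma^2+\varepsilon)\ln^2d/d^3$.*
2. *There is an absolute constant $c_1$ such that, for all sufficiently large $d$ and all $1\le r\le d-1$, the $r$-regular 2-CSP is **NP**-hard to approximate within $r/d+c_1\Delta(d,r)$.*

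### 5.1 Intuition behind our tests

The intended solutions use only a short list $[k]$ of the $d$ values. On that list the constraints are, on average, more restrictive than a random regular constraint. An assignment that puts too much weight on the list is penalized unless it can locate the allowed pairs, and Lemma 7 limits how well it can do so. An assignment that puts little weight on the list gains almost nothing over a random one.

In both tests $k\le d/2$. We write $\kappa=k/d$ and $\phi(a)=\mathbf 1[a<k]-\kappa$. Given functions $f_a$, we put $F=\sum_{a<k}f_a$, so that $\sum_a\phi(a)f_a=F-\kappa$.

### 5.2 Case I: Max Co-BIJ($d$)

**Lemma 8.** *There is a $(d-1)$-regular test with soundness at most $1-1/d+(4\gamma^2+o(1))L^2/d^3$.*

*Proof.* Let $k=\lceil2L/s_*\rceil$, and define two doubly stochastic $d\times d$ matrices.

- The matrix $N_1$ is the identity on $[k]^2$, equals $1/(d-k)$ when $a,b\ge k$, and is zero elsewhere. Let $\mu_1$ be uniform on the pairs of distinct elements of $[k]$. Then $M_{\mu_1}=-I/(k-1)$.
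- The matrix $N_2(a,b)=\frac1d\big(1-\phi(a)\phi(b)/(1-\kappa)^2\big)$ vanishes on $[k]^2$. Let $\mu_2$ be uniform on $[k]^2$. Then $M_{\mu_2}=0$.

The test chooses $(1-N_1,\mu_1)$ with probability $\kappa/(1-z_*)$, and $(1-N_2,\mu_2)$ otherwise. Fix functions $f_a$, and define $y\ge0$ by $\mathrm EF=\kappa y$. The second branch rejects with probability exactly
$$\frac1d-\frac{k^2}{d^3}\cdot\frac{(y-1)^2}{(1-\kappa)^2}.$$

For the first branch, put $h=e^{1/(k-2)}$. Lemma 7, with $M=0$ and $c=1/(k-1)$, gives
$$\mathrm E_{M_{\mu_1}}[f_a(g)f_a(g')]\ge(\mathrm Ef_a)^{2h}.$$
We also have $\mathrm E[(1-F(g))(1-F(g'))]\ge1-2\kappa y$. By convexity, the first branch rejects with probability at least
$$k\Big(\frac yd\Big)^{2h}+\frac{1-2\kappa y}{d-k}\ \ge\ \frac1d+\frac k{d^2}\Big(d^{2-2h}y^{2h}-\frac{2y}{1-\kappa}+1\Big).$$
Now $d^{2-2h}\to e^{-s_*}=1-z_*^2$, and $y^{2h}\ge y^2-o(1)$ uniformly in $y\ge0$. The test therefore rejects with probability at least
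$$\frac1d+\frac{k^2}{d^3}\Big(\frac{(1-z_*^2)y^2-2y+1}{1-z_*}-(y-1)^2-o(1)(1+y^2)\Big),$$
where the $o(1)$ does not depend on $n$ or on the $f_a$. The first two terms in the parentheses sum to
$$z_*\Big(y-\frac1{1-z_*}\Big)^2-\frac{z_*^2}{(1-z_*)^2}.$$
Since $z_*>0$, the whole parenthesis is at least $-z_*^2/(1-z_*)^2-o(1)=-\gamma^2s_*^2-o(1)$ for every $y$. Finally, $k^2s_*^2=(4+o(1))L^2$. ∎

### 5.3 Case II: Intermediate degrees

Here the constraint on the list is a random Cayley graph. Such graphs expand, by the argument of Alon and Roichman [1]. To obtain the right power of $L$, we combine expansion with the resampling of a single generator.

**Lemma 9.** *Let $j=\lceil200L\rceil$ and $12j\le r\le d/2$. There is an $r$-regular test with soundness at most $r/d+25j^2/(rd)$.*

*Proof.* Let $k=\lceil5jd/r\rceil$ and $\nu=j/k$. Then $k\le6jd/r\le d/2$ and $\nu\le\tau/5$. The matrix
$$W_0(a,b)=\tau-(\tau-\nu)\frac{\phi(a)\phi(b)}{(1-\kappa)^2}$$
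is a fractional $r$-regular constraint that equals $\nu$ on $[k]^2$.

Identify $[k]$ with $\mathbb Z_k$, and choose $S=(t_1,\dots,t_j)$ uniformly from $\mathbb Z_k^j$. Let $j'$ be the number of distinct $t_i$. Obtain $W_S$ from $W_0$ by changing only the block $[k]^2$: its entry is $1$ if $b-a$ is one of the $t_i$, and $(j-j')/(k-j')\le\nu$ otherwise. Row and column sums are preserved. Let $\mu_S$ be the distribution of $(a,a+t_i)$ for uniform $a$ and $i$. The test is $(W_S,\mu_S)$.

Write $M_S=M_{\mu_S}$. The nontrivial characters $\chi$ of $\mathbb Z_k$ form an orthogonal eigenbasis of $M_S$, with eigenvalues $\frac1j\sum_i\chi(t_i)$.

*The averaged form is positive semidefinite.* Define $Q(\Phi)=\mathrm E_S\,\mathrm E_{M_S}[\Phi(g)\Phi(g')]$. On the degree-$m$ part of the Hermite expansion of $\Phi$, this form is given by the operator $\mathrm E_S(M_S^{\oplus n})^{\otimes m}$. That operator is diagonal in the tensor basis of characters, with entries
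$$\mathrm E_S\prod_{l=1}^m\Big(\frac1j\sum_i\chi_l(t_i)\Big).$$
Expanding the product gives an average of products of means of characters, and each such mean is $0$ or $1$. So $Q$ is positive semidefinite. In particular,
$$Q(F)\le2Q(F-\kappa)+2\kappa^2.\tag{8}$$

*Resampling one generator.* Let $P_{ab}(S)=\mathrm E_{M_S}[f_a(g)f_b(g')]$. Call $(t_2,\dots,t_j)$ *good* if, for every nontrivial $\chi$, the real and imaginary parts of $\sum_{i\ge2}\chi(t_i)$ are at most $j/4$ in absolute value. By Hoeffding's inequality, this fails with probability at most $4ke^{-j/32}\le d^{-5}$.

Fix a good tuple, and let $S,S'$ be two completions of it by a value of $t_1$. Then $\|M_S\|,\|M_{S'}\|\le1/2$ and $\|M_S-M_{S'}\|\le2/j$. Lemma 7 gives
$$P_{ab}(S)\le P_{ab}(S')^{1-4/j}\le2P_{ab}(S')+2d^{-6}.$$
The last step uses $d^{24/j}\le2$ and treats the cases $P_{ab}(S')\ge d^{-6}$ and $P_{ab}(S')<d^{-6}$ separately.

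For each $(a,b)$, take $S$ with $t_1=b-a$, which is an event of probability $1/k$, and average the inequality over $S'$. Now sum over $(a,b)$ and average over the tuples. The tuples that are not good contribute at most $d^{-5}$, so
$$\mathrm E_S\sum_{a,b<k}\mathbf 1[b-a=t_1]\,P_{ab}(S)\le\frac2kQ(F)+3d^{-5}.\tag{9}$$
By symmetry, the same bound holds for every $t_i$.

*The acceptance probability.* On $[k]^2$ we have $W_S-W_0\le\sum_i\mathbf 1[b-a=t_i]$, and elsewhere $W_S=W_0$. By (9), the test accepts with probability at most
$$\tau-\frac{\tau-\nu}{(1-\kappa)^2}\,Q(F-\kappa)+2\nu Q(F)+3jd^{-5}.$$
Apply (8), and use $Q(F-\kappa)\ge0$ and $4\nu\le\tau-\nu$. The acceptance probability is then at most
$$\tau+4\nu\kappa^2+3jd^{-5}=\tau+\frac{4jk}{d^2}+3jd^{-5}\le\tau+\frac{25j^2}{rd}.\qquad∎$$

### 5.4 Proof of Theorem 3

The first part follows from Lemmas 6 and 8. For the second part, let $j=\lceil200L\rceil$ and consider three ranges of $r$.

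If $12j\le r\le d/2$, then $\Delta(d,r)\ge L^2/(4rd)$, and Lemmas 6 and 9 give the claim.

If $r<12j$, apply these lemmas with $r_0=12j$, and then apply the first part of Lemma 2. This preserves the quotient of soundness and completeness, which we may take to be below $15j/d$. In this range $\Delta(d,r)=\Omega(L/d)$, so the claim follows.

If $r>d/2$, apply the lemmas with $r_0=\lfloor d/2\rfloor$, and then apply the second part of Lemma 2. The completeness is arbitrarily close to one, and the soundness is arbitrarily close to
$$\frac rd+\frac{d-r}{d-r_0}\cdot\frac{25j^2}{r_0d}=\frac rd+O\Big(\frac{(d-r)L^2}{d^3}\Big)=\frac rd+O(\Delta(d,r)).\qquad∎$$

## 6 The status of regular 2-CSPs

Under the UGC and for large $d$, the optimal advantage is now known up to an absolute constant factor for every $r$. We have determined the leading constant only for $r=d-1$, and finding it for other degrees remains open.

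Our hard instances of Max Co-BIJ($d$) are nearly satisfiable, but they need not be satisfiable. We do not know whether the constant $4\gamma^2$ remains optimal on satisfiable instances.

## A Analysis of the algorithm for Max Co-BIJ($d$)

**Lemma 10.** *The function $\Psi$ satisfies (2), (3) and (4).*

*Proof.* The function $\psi$ is bounded and Lipschitz. Gaussian integration by parts therefore gives $\Psi'(\rho)=\mathrm E[\psi'(g)\psi'(g')]$, where
$$\psi'(t)=\theta e^{\theta t-\theta^2/2}\,\mathbf 1[t<(1+\beta)\theta].$$
Since $0\le\psi'\le\theta\psi$, $\psi\le K$ and $\mathrm E\psi=1$, we obtain (2).

The weight $e^{\theta(g+g')-\theta^2}$ has mean $e^{\theta^2\rho}$, and tilting by it shifts both Gaussians by $(1+\rho)\theta$. Hence
$$\Psi'(\rho)=\theta^2e^{\theta^2\rho}\,\Pr\big[g<(\beta-\rho)\theta\ \text{ and }\ g'<(\beta-\rho)\theta\big].$$
For $\rho\le\beta/2$, this probability is at least $1-2e^{-\beta^2\theta^2/8}=1-\zeta$. This proves (3).

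Finally, by the Hermite expansion, $\Psi$ is a power series with non-negative coefficients. So $\Psi(\rho)\ge\Psi'(0)\rho$ on $[0,1]$, which gives (4). ∎

**Lemma 11.** *There is an absolute constant $\omega>0$ such that, for all $z,z'\in(0,1)$ and $\xi\ge0$,*
$$\frac{1-zz'}{(1-z)(1-z')}\Big((1-zz')^{-\xi}-1\Big)\ge\gamma^2\,\ell(z^2)\,\ell(z'^2)\,\xi^{1+\omega}.$$

*Proof.* Write $s=\ell(z^2)$. Then $e^s=1/(1-z^2)$ and $dz/ds=(1-z^2)/(2z)$.

We first reduce to the case $z=z'$. Let $m(z)=(1-z)\ell(z^2)$. Then
$$\frac{d\ln m}{d\ln z}=\frac{2(e^s-1)}s-\frac z{1-z}.$$
With respect to $s$, the first term has derivative $2\int_0^1te^{st}\,dt\le e^s$. The subtracted term has derivative $e^s(1+z)^2/(2z)\ge2e^s$. Thus $\ln m$ is concave in $\ln z$, and $m(z)m(z')\le m(\sqrt{zz'})^2$.

After multiplication by $(1-z)(1-z')$, the claimed inequality has a left side that depends on $z,z'$ only through $zz'$. Its right side is $\gamma^2m(z)m(z')\xi^{1+\omega}$. It therefore suffices to treat $z=z'$, that is, to prove
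$$\frac{1+z}{1-z}\,(e^{s\xi}-1)\ge\gamma^2s^2\xi^{1+\omega}.\tag{10}$$

Put $v=\ln s$, and regard
$$A(v)=\ln\frac{1+z}{1-z}\qquad\text{and}\qquad B(v)=\ln(e^s-1)$$
as functions of $v$. Their derivatives are $A'=\ell(z^2)/z$ and $B'=\ell(z^2)/z^2$. Both are increasing in $z$, so $A$ and $B$ are convex. Moreover $B'>1$.

We have
$$A(v)+B(v)-2v=2\ln\frac z{(1-z)s}.$$
By (1), this attains its minimum $2\ln\gamma$ at $v_*=\ln s_*$, so $A'(v_*)+B'(v_*)=2$. Define $\omega>0$ by $B'(v_*)=1+\omega$. Then $A'(v_*)=1-\omega$. For $\xi>0$, bounding $A$ and $B$ from below by their tangents at $v_*$ gives
$$\begin{aligned}A(v)+B(v+\ln\xi)&\ge2\ln\gamma+2v_*+(1-\omega)(v-v_*)+(1+\omega)(v+\ln\xi-v_*)\\&=2\ln\gamma+2v+(1+\omega)\ln\xi.\end{aligned}$$
This is the logarithm of (10). For $\xi=0$, both sides of (10) vanish. ∎
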